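# Tight Lower Bounds for Justified Representation with Additive Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baharav, de Raaij, and Totschnig give three algorithms for justified representation with additive utilities. We prove a lower bound for each. First, their Expanding Approvals Rule satisfies proportional justified representation (PJR) in committee elections. We show that the stronger axiom of full proportional justified representation (FPJR) is strongly NP-hard to satisfy in this setting, and we determine how well it can be approximated. PJR already gives a coalition that demands $\ell$ alternatives a $1/\ell$ fraction of its FPJR claim. Even with unit costs and polynomially bounded utilities, no polynomial-time rule guarantees a fraction $\Omega(1/\ell^{1-\delta})$ for any $\delta>0$ unless P = NP, and none guarantees $\omega(1/\ell)$ under Gap-ETH. The same threshold holds for fully justified representation (FJR). Second, under SETH, the base 2 in their $2^t$ running time for extended justified representation (EJR) with $t$ voter types is optimal. Third, under SETH, the exponent in their $u_{\max}^n$ running time for FJR with $n$ voters and general costs is optimal for every fixed $n$.

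**Keywords:** Multi-Winner Voting · Justified Representation · Hardness of Approximation

## 1 Introduction

When a community elects a committee or funds public projects, a group of voters with shared interests expects influence in proportion to its size. The justified representation axioms turn this expectation into a test: a coalition names a set $T$ of alternatives that its share of the budget could buy, and compares $T$ to the outcome. The axioms were first stated for approval ballots [2, 14] and later extended to additive utilities [11, 13].

Baharav, de Raaij, and Totschnig [4] study when outcomes passing these tests can be computed. They present the axioms as the result of two binary choices: how a coalition values the outcome, and how it values $T$. This gives the weakest axiom PJR, the strongest axiom FJR, and two axioms in between, EJR and FPJR. For committee elections with additive utilities, they show that a version of the Expanding Approvals Rule (EAR) of Aziz and Lee [3] satisfies PJR, while FJR is strongly NP-hard. Boehmer et al. [5] have since shown that EJR is strongly NP-hard as well.

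The fourth axiom is defined in [4, Sec. 2.2] but not studied there. There are reasons to expect it to be tractable. FPJR was introduced for approval ballots by Kalayci et al. [10], who show that standard polynomial-time rules satisfy it. For additive utilities, Neoh and Teh [12] achieve even FJR in polynomial time if it is relaxed by one alternative. Moreover, the FJR reductions of [4] give every voter valuable private alternatives. FPJR adds up their values over a coalition, so the violations in those reductions disappear. This leads to our first question.

> **Question 1.** In committee elections with additive utilities, can the guarantee of EAR be raised from PJR to FPJR in polynomial time? If not, what fraction of its FPJR claim can a coalition be promised?

The other two algorithms of [4] are dynamic programs for small electorates. One finds an EJR outcome for polynomial costs and $t$ voter types in time $2^t$, up to polynomial factors. The other finds an FJR outcome for a fixed number $n$ of voters in time $u_{\max}^n$, up to polynomial factors, where $u_{\max}$ is the largest utility. NP-hardness does not tell us whether these rates are needed.

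> **Question 2.** Can the base $2$ or the exponent $n$ be lowered?

### 1.1 Contributions

Sections 3 and 4 answer **Question 1**. Section 3 records an elementary upper bound. Every PJR outcome approximates FPJR within a factor of $\ell=|T|$. Restricting the Greedy Cohesive Rule of Peters et al. [13] to sets of at most $g$ alternatives improves the factor to $\lceil \ell/g\rceil$, even for FJR and general costs.

Section 4 contains our main result: these simple rules are essentially optimal, already for committee elections with polynomial utilities. A factor of $O(\ell^{1-\delta})$ for FPJR is NP-hard to achieve. Under Gap-ETH, every factor $o(\ell)$ is impossible in polynomial time, and the factor $\lceil \ell/g\rceil$ needs a running time with exponent $\Omega(g)$. To our knowledge, the only earlier hardness for finding an FPJR outcome is the one-voter Knapsack reduction [13], which needs large costs and large utilities. Together with [4, 5], our result shows that PJR is the only one of the four axioms that is tractable for committee elections with additive utilities, unless P = NP.

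Section 5 answers **Question 2** negatively under SETH. Table 1 summarizes the results.

**Table 1.** Upper and lower bounds. Running times omit polynomial factors.

| Quantity | Achievable | Impossible | Assumption |
|---|---|---|---|
| Polynomial-time factor for FPJR or FJR, unit or general costs | $\lceil \ell/g\rceil$, any fixed $g$ (Thm. 1) | $O(\ell^{1-\delta})$ (Thm. 2) | P ≠ NP |
| | | $o(\ell)$ (Thm. 2) | Gap-ETH |
| Time for EJR, $t$ types, unit or polynomial costs | $2^t$ [4] | $(2-\varepsilon)^t$ (Thm. 3) | SETH |
| Time for FJR, fixed $n$, general costs | $u_{\max}^n$ [4] | $u_{\max}^{n-\varepsilon}$ (Thm. 4) | SETH |

## 2 Preliminaries

We use the notation of [4] and write $[x]=\{1,\dots,x\}$.

### 2.1 Participatory Budgeting and Committee Elections

An instance $\mathcal E=(N,C,B,\mathrm{cost},(u_i)_{i\in N})$ has $n$ voters $N$, $m$ alternatives $C$, a budget $B\in\mathbb N^+$, costs $\mathrm{cost}\colon C\to\mathbb N^+$, and utilities $u_i\colon C\to\mathbb N$. Costs and utilities extend additively to sets. A *voting rule* returns an outcome $W\subseteq C$ with $\mathrm{cost}(W)\le B$. In a *committee election*, all costs are $1$ and we write $k$ for $B$.

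Let $|\mathcal E|$ be the encoding length of the instance. Utilities or costs are *polynomial* if they are bounded by a polynomial in $|\mathcal E|$. Two voters have the same *type* if they have the same utility function.

### 2.2 Justified Representation

A nonempty coalition $S\subseteq N$ can *afford* a nonempty set $T\subseteq C$ if $|S|/n\ge \mathrm{cost}(T)/B$. The *joint utility* of $S$ for $W$ is
$$u^+_S(W)=\sum_{c\in W}\max_{i\in S}u_i(c).$$

**Definition 1 ([4, Sec. 2.2]).** An outcome $W$ satisfies

- **PJR** if $u_S^+(W)\ge\sum_{c\in T}\min_{i\in S}u_i(c)$,
- **EJR** if $\max_{i\in S}u_i(W)\ge\sum_{c\in T}\min_{i\in S}u_i(c)$,
- **FPJR** if $u_S^+(W)\ge\min_{i\in S}u_i(T)$,
- **FJR** if $\max_{i\in S}u_i(W)\ge\min_{i\in S}u_i(T)$,

whenever $S$ can afford $T$.

FJR implies EJR and FPJR, and each of these implies PJR. An FJR outcome always exists [13]. We let the approximation factor depend on the number of alternatives demanded.

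**Definition 2.** Let $f\colon\mathbb N^+\to[1,\infty)$. An outcome $W$ satisfies *FPJR with factor $f$* if
$$f(|T|)\cdot u_S^+(W)\ge\min_{i\in S}u_i(T)$$
whenever $S$ can afford $T$. *FJR with factor $f$* is defined in the same way, with $\max_{i\in S}u_i(W)$ in place of $u_S^+(W)$.

### 2.3 Complexity Assumptions

The Strong Exponential Time Hypothesis (SETH) [8] says that for every $\varepsilon>0$ there is a $w$ such that $w$-SAT on $\nu$ variables has no $O((2-\varepsilon)^\nu)$-time algorithm. Gap-ETH, as used in [6], says that for some $\varepsilon>0$, no (possibly randomized) $O(2^{\varepsilon\nu})$-time algorithm distinguishes satisfiable 3-CNF formulas from those in which every assignment violates an $\varepsilon$ fraction of the clauses.

We use three known results. Let $\alpha(G)$ be the independence number of a graph $G$ with $\nu$ vertices. The first two results are usually stated for cliques in the complement graph.

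**Proposition 1 ([7, 15]).** *For every $\delta>0$, it is NP-hard to approximate $\alpha(G)$ within a factor of $\nu^{1-\delta}$.*

**Proposition 2 ([6]).** *Under Gap-ETH, there are constants $\delta_0,r_0>0$ such that for all fixed integers $q\ge r\ge r_0$, no $O(\nu^{\delta_0r})$-time algorithm distinguishes $\alpha(G)\ge q$ from $\alpha(G)<r$.*

**Proposition 3 ([1]).** *Under SETH, for every $\varepsilon>0$ there is a $\delta>0$ such that Subset Sum with $p$ numbers and target $\tau$ has no $O(\tau^{1-\varepsilon}2^{\delta p})$-time algorithm.*

## 3 The Greedy Cohesive Rule with Bounded Sets

We start with the guarantee that our main theorem matches. It rests on the observation that every large claim contains a small one.

**Lemma 1.** *Let $S$ afford $T$, let $g\in\mathbb N^+$, and let $r=\lceil |T|/g\rceil$. Then some $S'\subseteq S$ can afford some $T'\subseteq T$ with $|T'|\le g$ and*
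$$\min_{i\in S'}u_i(T')\ge\frac1r\min_{i\in S}u_i(T).$$

*Proof.* Split $T$ into nonempty parts $T_1,\dots,T_r$ of size at most $g$. Assign each $i\in S$ to a part she values most, which is worth at least $u_i(T)/r$ to her. Let $S_j$ be the voters assigned to $T_j$. Since $\sum_j|S_j|/n\ge\sum_j\mathrm{cost}(T_j)/B$, some $j$ has $|S_j|/n\ge\mathrm{cost}(T_j)/B>0$. Take $S'=S_j$ and $T'=T_j$. ∎

PJR and FPJR make the same demand when $|T'|=1$, and $u_S^+(W)\ge u_{S'}^+(W)$. Taking $g=1$, we see that every PJR outcome satisfies FPJR with factor $f(\ell)=\ell$. By [4, Sec. 5], this applies to EAR in committee elections. For larger $g$, we restrict the Greedy Cohesive Rule (GCR) of Peters et al. [13].

**Definition 3 ($g$-GCR).** Start with $W=\emptyset$ and all voters active. Among the pairs $(S,T)$ in which $S$ consists of active voters, $|T|\le g$, and $S$ can afford $T$, choose one maximizing $\min_{i\in S}u_i(T)$. If no pair has positive value, return $W$. Otherwise add $T$ to $W$, deactivate $S$, and repeat.

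**Theorem 1.** *For every fixed $g$, the rule $g$-GCR runs in time $m^g\cdot\mathrm{poly}(|\mathcal E|)$ and satisfies FJR with factor $f(\ell)=\lceil\ell/g\rceil$, for general utilities and costs.*

*Proof.* The outcome is feasible because the deactivated coalitions are disjoint and each affords its set. There are at most $n$ rounds. For a given $T$, a best coalition consists of the $\lceil n\cdot\mathrm{cost}(T)/B\rceil$ active voters who value $T$ most, if that many remain. This gives the running time.

The guarantee follows by the argument of [13]. Let $S$ afford $T$ with $\min_{i\in S}u_i(T)>0$, and take $(S',T')$ from Lemma 1. The rule does not stop while all of $S'$ is active. In the first round that deactivates a member of $S'$, the pair $(S',T')$ is still available. That member therefore receives utility at least $\min_{i\in S'}u_i(T')$. ∎

Since $\lceil \ell/g\rceil\le\max\{1,2\ell/g\}$, every factor $f(\ell)=\Omega(\ell)$ is achievable in polynomial time.

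## 4 FPJR Hardness

We now show that Theorem 1 cannot be substantially improved, even for the weaker axiom and unit costs.

**Theorem 2.** *The following hold for committee elections with polynomial utilities.*

*(a) Unless P = NP, no polynomial-time voting rule satisfies FPJR with a factor $f(\ell)=O(\ell^{1-\delta})$, for any $\delta\in(0,1]$. In particular, exact FPJR and every constant-factor approximation of it are strongly NP-hard.*

*(b) Under Gap-ETH, no polynomial-time voting rule satisfies FPJR with a factor $f(\ell)=o(\ell)$.*

*(c) Under Gap-ETH, there is a $\gamma>0$ such that for all sufficiently large $g$, no voting rule with running time $O(|\mathcal E|^{\gamma g})$ satisfies FPJR with factor $\lceil \ell/g\rceil$.*

We reduce from Independent Set. Let $Q=n/k$ be the number of voters who can afford one seat. Each vertex gets an alternative with $Q-1$ strong supporters, and two of these supporter sets overlap exactly if the vertices are adjacent. A group $H$ of $\ell$ further voters has a small utility for every vertex alternative. An independent set of size $\ell$ thus yields a coalition of exactly $\ell Q$ voters with a large claim.

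The difficulty is that one vertex alternative can meet this claim under FPJR, because one strong supporter's utility counts for the whole coalition. We make that response too expensive. Selecting a vertex alternative leaves one more voter unrepresented, and a counting gadget turns this extra voter into a claim for an extra seat. The only way to avoid that claim is to drop the alternative that represents $H$. Then $H$ must be compensated with many vertex alternatives, and the same count forces these to be pairwise non-adjacent. All auxiliary claims are for single alternatives, so they are affected only by the constant $f(1)$.

### 4.1 The Election

Fix $f$ and let $a=\lceil f(1)\rceil$. Given a graph $G=(V,E)$ with $\nu$ vertices and integers $1\le h<\ell\le\nu$, set
$$Q=\ell(|E|+1)+1,\qquad \kappa=\nu+1+Q,\qquad M=a(\kappa+1).$$
The election $\mathcal E(G,\ell,h)$ consists of $Q$ disjoint copies of one *district*. Voters have utility $0$ for the alternatives of other districts.

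**Voters.** A district contains $\kappa$ disjoint *cells* of $Q$ voters each:

- for each $v\in V$, a cell $K_v$ with a subset $F_v$ of size $1+\ell\deg(v)$;
- a cell $K_*$ with a subset $F_*$ of size $\ell$;
- for each $j\in[Q]$, a *counting cell* $R_j$ with a distinguished voter $o_j$.

We call the cells $K_v$ and $K_*$ the *main cells*. Outside the cells, the district has a set $H$ of $\ell$ voters and, for each edge $e\in E$, a set $A_e$ of $\ell$ voters. These sets are disjoint and contain $Q-1$ voters in total. The *pool* of the district is
$$P=F_*\cup\bigcup_{v\in V}F_v\cup\bigcup_{e\in E}A_e.$$

**Alternatives.** Table 2 lists the alternatives of a district. Each gives the stated value to each of its supporters. In addition, every voter in $H$ has utility $M^4$ for every $c_v$; we do not count these voters as supporters of $c_v$. All other utilities are $0$.

**Table 2.** The alternatives of a district, for $v\in V$, $j\in[Q]$, and $p\in P$.

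| Alternative | Belongs to | Supporters | Value |
|---|---|---|---|
| $c_v$ | $K_v$ | $(K_v\setminus F_v)\cup\bigcup_{e\ni v}A_e$ | $\ell M^4$ |
| $c_*$ | $K_*$ | $(K_*\setminus F_*)\cup H$ | $hM^4$ |
| $d_v$ | $K_v$ | $K_v$ | $M^3$ |
| $d_*$ | $K_*$ | $K_*$ | $M^3$ |
| $r_{j,p}$ | $R_j$ | $(R_j\setminus\{o_j\})\cup\{p\}$ | $M^2$ |
| $r_j$ | $R_j$ | $R_j$ | $M$ |
| $z$ | no cell | $\{o_1,\dots,o_Q\}$ | $1$ |

Each $c_v$ has exactly $Q-1$ supporters. Every other alternative has exactly $Q$.

**Committee size.** There are $n=Q(\kappa Q+Q-1)$ voters, and we set $k=\kappa Q+Q-1$. Thus $S$ can afford $T$ exactly if $|S|\ge Q|T|$. The election has size polynomial in $\nu$, and its largest utility is $\ell M^4\le a^4n^4$.

### 4.2 Extracting an Independent Set

**Lemma 2.** *Suppose that $\alpha(G)\ge\ell$ and $(h+1)f(\ell)\le\ell$. Let $W$ be a committee of size at most $k$ that satisfies FPJR with factor $f$ in $\mathcal E(G,\ell,h)$. Then in some district, the set $J=\{v\in V:c_v\in W\}$ is independent and $|J|>h/a-1$.*

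*Proof.* Since $k<Q(\kappa+1)$, some district has at most $\kappa$ of its alternatives in $W$. We work in this district and discard the rest of $W$, which is worthless to its voters. So $|W|\le\kappa$.

If $c$ is not one of the alternatives $c_v$, then its set $S$ of supporters can afford $\{c\}$. Hence
$$a\cdot u_S^+(W)\ \ge\ \text{the value of }c. \tag{1}$$

*Step 1: $W$ contains exactly one alternative of each cell, and $z\notin W$.*

Suppose that $W$ contains no alternative of some main cell. The only other alternatives that its voters value are of the form $r_{j,p}$. Their joint utility is therefore at most $\kappa M^2<M^3/a$, contradicting (1) for $d_v$ or $d_*$.

Suppose that $W$ contains no alternative of $R_j$. The only other alternative that its voters value is $z$. Their joint utility is at most $1<M/a$, contradicting (1) for $r_j$.

There are $\kappa$ cells and $|W|\le\kappa$, so the claim follows.

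*Step 2: Call a pool voter free if she supports no selected alternative of a main cell. At most $Q-1$ voters are free.*

By (1) for $z$, some $o_j$ has positive utility for $W$. She values only $z$ and $r_j$, so $r_j\in W$. By Step 1, no $r_{j,p}$ is selected.

Each of the other $Q-1$ counting cells has one selected alternative, which has at most one supporter in the pool. If at least $Q$ voters were free, some free voter $p$ would therefore have utility $0$ for $W$. The supporters of $r_{j,p}$ would then value only $r_j$ in $W$. Their joint utility would be $M<M^2/a$, contradicting (1).

*Step 3: If $J\neq\emptyset$, then $J$ is independent and $c_*\notin W$.*

Let $e(J)$ be the number of edges with both ends in $J$. Let $\xi=1$ if $c_*\in W$, and $\xi=0$ otherwise. By Step 1:

- the voters of $F_v$ are free exactly if $v\in J$;
- the voters of $F_*$ are free exactly if $\xi=1$;
- the voters of $A_e$ are free exactly if $e$ has no end in $J$.

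The number of edges with an end in $J$ is $\sum_{v\in J}\deg(v)-e(J)$. So the number of free voters is
$$\sum_{v\in J}\bigl(1+\ell\deg(v)\bigr)+\ell\xi+\ell\Bigl(|E|-\sum_{v\in J}\deg(v)+e(J)\Bigr)=|J|+\ell\bigl(\xi+e(J)\bigr)+\ell|E|.$$
By Step 2, this is at most $Q-1=\ell+\ell|E|$. Thus
$$|J|+\ell\bigl(\xi+e(J)\bigr)\le\ell.$$
If $J\neq\emptyset$, this forces $\xi=e(J)=0$.

*Step 4: $J\neq\emptyset$.*

Let $I$ be an independent set of size $\ell$ and let $T=\{c_v:v\in I\}$. Let $S$ consist of $H$ and the supporters of the alternatives in $T$. As $I$ is independent, these supporter sets are pairwise disjoint. Hence $|S|=\ell+\ell(Q-1)=\ell Q$, and $S$ can afford $T$. Every voter in $S$ has utility $\ell M^4$ for $T$.

If $J=\emptyset$, then every alternative in $W$ other than $c_*$ is worth at most $M^3$ to every voter. Therefore
$$u_S^+(W)\le hM^4+\kappa M^3<(h+1)M^4\le\frac{\ell M^4}{f(\ell)},$$
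which violates FPJR with factor $f$.

*Step 5: $|J|>h/a-1$.*

By Steps 3 and 4, $J$ is independent and $c_*\notin W$. Let $S$ be the supporters of $c_*$. Each $c_v$ with $v\in J$ contributes $M^4$ to $u_S^+(W)$, and each other selected alternative contributes at most $M^3$. So $u_S^+(W)<(|J|+1)M^4$. Now (1) for $c_*$ gives $a(|J|+1)>h$. ∎

*Proof (Theorem 2).* Suppose that a voting rule satisfies FPJR with factor $f$. Given $G$, run it on $\mathcal E(G,\ell,h)$ for all $1\le h<\ell\le\nu$. Read off $J$ in every district, and output the largest independent set found, or a single vertex if that is larger. We claim that the output has size at least
$$\max\left\{1,\ \frac{\alpha(G)}{a\,f(\alpha(G))}-3\right\}. \tag{2}$$
Indeed, take $\ell=\alpha(G)$ and $h=\lfloor \ell/f(\ell)\rfloor-1$. If $h<1$, the second term in (2) is negative. Otherwise Lemma 2 applies, and $h>\ell/f(\ell)-2$ gives the claim.

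(a) If $f(\ell)=O(\ell^{1-\delta})$, then (2) is $\Omega(\alpha(G)^\delta)$. A polynomial-time rule thus approximates $\alpha(G)$ within $O(\nu^{1-\delta})$, which is at most $\nu^{1-\delta/2}$ for large $\nu$. By Proposition 1, P = NP.

(b) If the rule runs in polynomial time, our algorithm runs in time $O(\nu^b)$ for some constant $b$. Fix an integer $r\ge\max\{r_0,b/\delta_0\}$. Since $f(\ell)=o(\ell)$, there is a $q\ge r$ such that (2) is at least $r$ whenever $\alpha(G)\ge q$. The algorithm then distinguishes $\alpha(G)\ge q$ from $\alpha(G)<r$, contradicting Proposition 2.

(c) For $f(\ell)=\lceil\ell/g\rceil$ we have $a=1$, so the elections do not depend on $g$. A rule with running time $O(|\mathcal E|^{\gamma g})$ makes our algorithm run in time $O(\nu^{b(\gamma g+1)})$ for an absolute constant $b$. For $\ell\ge g^2$ we have
$$\frac{\ell}{f(\ell)}\ge\frac{g}{1+g/\ell}\ge g-1.$$
By (2), the algorithm distinguishes $\alpha(G)\ge g^2$ from $\alpha(G)<g-4$. For $\gamma=\delta_0/(2b)$ and large $g$, this contradicts Proposition 2. ∎

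FJR with factor $f$ implies FPJR with factor $f$, so Theorem 2 also holds for FJR.

*Remark 1.* The utilities in Theorem 2 cannot be bounded by a constant. If all utilities are at most $U$, treat every positive utility as an approval and compute an approval FPJR committee [10]. This committee satisfies FPJR with the constant factor $U$.

## 5 Few Voters or Voter Types

We turn to the two dynamic programs of [4]. Both of our reductions use the *selfish outcome* method of that paper: a fixed outcome $W_0$ is the only possible answer on no-instances, and it violates the axiom on yes-instances.

The EJR algorithm of [4, App. A.4] examines every subset of the $t$ voter types. For polynomial costs, it takes time $2^t\cdot\mathrm{poly}(|\mathcal E|)$. The next theorem shows that this base is optimal. It is a fine-grained counterpart of the NP-hardness result of Boehmer et al. [5].

**Theorem 3.** *Under SETH, there is no $\varepsilon>0$ for which a voting rule satisfying EJR can be computed in time $(2-\varepsilon)^t\cdot\mathrm{poly}(|\mathcal E|)$, where $t$ is the number of voter types. This holds even for committee elections with utilities at most $2n^2$.*

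A tight bound allows only one voter type per variable, so we cannot give each literal its own voter. Instead, we fix the number of true variables and express satisfiability by a polynomial with nonnegative coefficients. Its monomials become the alternatives. The proof is in Appendix A.

For fixed $n$, the FJR algorithm of [4, Sec. 3.1] takes time $u_{\max}^n\cdot\mathrm{poly}(|\mathcal E|)$. This exponent is optimal too.

**Theorem 4.** *Under SETH, for every fixed $n\ge1$ and $\varepsilon\in(0,1)$, no voting rule satisfying FJR on all instances with $n$ voters and general costs can be computed in time $u_{\max}^{n-\varepsilon}\cdot\mathrm{poly}(|\mathcal E|)$.*

We split the numbers of a Subset Sum instance into $n$ digits, as in lower bounds for integer programming [9], and let each voter watch one digit. The voters' claims bound the digit sums from below, and the budget bounds their total from above. The proof is in Appendix B.

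## 6 Discussion

Baharav et al. [4] show that rules which plan only a bounded number of alternatives ahead cannot satisfy certain axioms exactly, and they ask what other kinds of rules can do. For approximating FPJR and FJR, Theorems 1 and 2 give an answer under Gap-ETH: examining a bounded number of alternatives at a time already achieves the best order of growth available in polynomial time. The theorems also separate two ways of relaxing FJR. Allowing a loss of one alternative makes it tractable [12], while allowing the loss of any fixed fraction of the claim leaves it NP-hard.

Several questions remain. We do not know whether exact FPJR is tractable for committee elections with constant utilities. Our reduction uses coalitions that meet their quota exactly, and it would be useful to know how the best factor improves for coalitions with seats to spare. Finally, Theorem 3 counts voter types, and one type in its proof has many voters. It does not determine the best base as a function of $n$ itself.

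## A Proof of Theorem 3

We pass through the following problem.

> **ContainedSets:** Given a list $X_1,\dots,X_p$ of subsets of $[\nu]$, with repetitions allowed, and integers $0\le j<\nu$ and $r\ge1$, is there a set $Z\subseteq[\nu]$ with $|Z|=j$ that contains at least $r$ entries of the list?

**Lemma 3.** *For fixed $w$, an instance of $w$-SAT on $\nu$ variables reduces in polynomial time to $\nu$ instances of ContainedSets on the ground set $[\nu]$.*

*Proof.* Let the formula have $\mu\ge1$ clauses. We may assume that no clause repeats a variable. Identify an assignment with its set $Z$ of true variables, and let $y$ be the indicator vector of $Z$.

A clause is violated exactly if the product of $1-y_i$ over its positive literals and $y_i$ over its negative literals equals $1$. Expanding these products and adding them, the number of violated clauses is
$$\sum_{X\subseteq Z,\ |X|\le w}a_X$$
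for integers $a_X$ with $|a_X|\le\mu$ that do not depend on $Z$.

List every $X\subseteq[\nu]$ with $|X|\le w$ exactly $\mu-a_X$ times, and let $r_j=\mu\sum_{i=0}^w\binom ji$. The number of entries contained in a set $Z$ of size $j$ is $r_j$ minus the number of clauses that $Z$ violates. So the instance with parameters $j$ and $r_j$ is a yes-instance exactly if some satisfying assignment has $j$ true variables. We use $j=0,\dots,\nu-1$ and test the all-true assignment directly. ∎

*Proof (Theorem 3).* Take an instance of ContainedSets. We may assume $p\ge r$, as the answer is otherwise no. Set
$$L=\nu p+1,\qquad R=rL,\qquad h=R-(\nu-j),\qquad U=h(2R-1).$$
Then $1\le h\le R-1$.

The voters are $[\nu]$ and a set $H$ of $h$ identical voters, so there are at most $\nu+1$ types. Let $k=n=R+j$. The alternatives are as follows, and all unspecified utilities are $0$.

- Each list entry $X$ has $L$ *clones*, worth $2h$ to every voter in $H\cup([\nu]\setminus X)$.
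- Each $i\in[\nu]$ has a *selfish* alternative $d_i$, worth $U$ to $i$.
- The group $H$ has $h$ selfish alternatives, each worth $2R-1$ to every voter in $H$.

All utilities are at most $2n^2$. Let $W_0$ be the committee of all $k$ selfish alternatives. It gives every voter utility $U$.

Suppose that $Z$ is a solution. The coalition $S=H\cup([\nu]\setminus Z)$ has $R$ members. It can afford the set $T$ of all clones of $r$ entries contained in $Z$, and
$$\sum_{c\in T}\min_{i\in S}u_i(c)=2hR>U.$$
So $W_0$ violates EJR.

Conversely, suppose that a committee $W\ne W_0$ satisfies EJR. Each $i\in[\nu]$ can afford $d_i$, and the identical voters of $H$ can together afford their selfish alternatives. Thus every voter has utility at least $U$ for $W$. Let $Z=\{i\in[\nu]:d_i\in W\}$.

If $Z=[\nu]$, at most $h$ seats remain to give $H$ utility $h(2R-1)$. A clone is worth only $2h<2R-1$, so this would force $W=W_0$. Hence $Z\ne[\nu]$.

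Since $2h(R-1)<U$, every $i\in[\nu]\setminus Z$ values at least $R$ clones in $W$. This has two consequences. First, $|Z|\le k-R=j$. Second, each such $i$ has utility $0$ for at most $j$ clones in $W$. So every entry with more than $\nu$ clones in $W$ is contained in $Z$.

There are at least $r$ such entries, since otherwise $W$ would contain at most $(r-1)L+\nu p<R$ clones. Any superset of $Z$ of size $j$ is therefore a solution.

An EJR rule thus returns $W_0$ exactly on no-instances. By Lemma 3, a rule with running time $(2-\varepsilon)^t\cdot\mathrm{poly}(|\mathcal E|)$, where we may assume $\varepsilon<1$, would solve $w$-SAT in time $O((2-\varepsilon/2)^\nu)$ for every fixed $w$. This contradicts SETH. ∎

## B Proof of Theorem 4

*Proof.* Take a Subset Sum instance with numbers $a_1,\dots,a_p\in[\tau]$ and target $\tau$. Let $b=\lfloor\tau^{1/n}\rfloor+1$, and write $a_j=\sum_{i=1}^n a_{j,i}b^{i-1}$ with digits $0\le a_{j,i}<b$.

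A set $K\subseteq[p]$ is a solution exactly if its *digit sums* $s_i=\sum_{j\in K}a_{j,i}$ satisfy $\sum_i s_ib^{i-1}=\tau$. This equation determines each $s_i$ modulo $b$ from $s_1,\dots,s_{i-1}$. So at most $p^n$ vectors $s\in\{0,\dots,pb-1\}^n$ satisfy it, and we can list them in polynomial time. For each such $s$, we use one election to decide whether some $K$ has digit sums $s$.

Let $\sigma=\sum_i s_i$ and $U=2pb$. The election has voters $[n]$, budget $B=n(\sigma+1)$, and the following alternatives:

- for each voter $i$, a selfish alternative $d_i$ of cost $\sigma+1$, worth $U$ to $i$ and $0$ to the others;
- an alternative $z$ of cost $B-\sigma$, worth $U+1-2s_i$ to voter $i$;
- for each $j\in[p]$, an alternative $c_j$ of cost $\sum_i a_{j,i}$, worth $2a_{j,i}$ to voter $i$.

All costs are positive, and all utilities lie between $0$ and $U+1$. Let $W_0=\{d_1,\dots,d_n\}$, and let $W$ be an FJR outcome. Voter $i$ can afford $d_i$, so $u_i(W)\ge U$ for all $i$.

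Suppose that $z\in W$. The remaining budget is $\sigma$, so $W$ contains no selfish alternative. Let $K=\{j:c_j\in W\}$. From $u_i(W)\ge U$ and integrality, we get $\sum_{j\in K}a_{j,i}\ge s_i$ for every $i$. These $n$ sums add up to the cost of $W\setminus\{z\}$, which is at most $\sigma$. So all of these inequalities are equalities, and $K$ has digit sums $s$.

Suppose that $z\notin W$. All the $c_j$ together are worth at most $2p(b-1)<U$ to each voter. So $W$ contains $W_0$, which exhausts the budget, and $W=W_0$. If some $K$ had digit sums $s$, the coalition of all voters could afford $\{z\}\cup\{c_j:j\in K\}$. This set is worth $U+1$ to every voter, so $W_0$ would violate FJR. Hence no such $K$ exists.

Thus $z\in W$ exactly if some $K$ has digit sums $s$. Since $u_{\max}=O(p\,\tau^{1/n})$, a rule with running time $u_{\max}^{n-\varepsilon}\cdot\mathrm{poly}(|\mathcal E|)$ would solve Subset Sum in time
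$$\tau^{1-\varepsilon/n}\cdot\mathrm{poly}(p,\log\tau).$$
This contradicts Proposition 3, applied with $\varepsilon/(2n)$. ∎
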